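\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\Ex}{\mathbf{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\fail}{\mathit{fail}}

\title{A Threshold for Predicting Termination of\\
Randomly Linked Logic Programs with Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite generalized SLDNF-derivations are characterized by infinite chains of
loop goals, and experiments suggest that a very short chain already signals
non-termination. We determine how reliable this prediction is in a semi-random
model. An adversary writes $n$ modules, using function symbols and negation
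freely, provided that no loop goal arises inside a single call of a module. The
predicate symbols of the calls between modules are then drawn uniformly at
random. Of the modules, $g$ begin by evaluating a ground negative subgoal of
their own, called a guard, and the query is a random guard. We prove that the
least worst-case error probability of any algorithm for termination is
$\min(1,n^{2/3}/g)$ up to a factor $O(\log^3 n)$, and that looking for a chain of
logarithmically many loop goals attains it up to this factor. For $g=o(n^{2/3})$,
no algorithm is asymptotically better in the worst case than tossing a coin. When
a constant fraction of the modules have guards, the worst-case error tends to
zero for chains of three loop goals, but not for chains of two.
\end{abstract}

\section{Introduction}

Termination of logic programs is undecidable, so every automatic analyzer has to
give something up. Static analyzers search for a proof of termination
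\cite{DD94,DDV99} or of non-termination \cite{PM06}, and they return no answer
when they find neither. The dynamic approach of Shen, You, Yuan, Shen and Yang
\cite{SYYSY03} always returns an answer, but gives up certainty. It rests on the
theorem that a generalized SLDNF-derivation is infinite exactly when it contains
an infinite chain of \emph{loop goals}. One runs the program and declares it
``most-likely'' non-terminating as soon as a chain of some fixed length $r$
appears.

This heuristic works remarkably well. Two or three loop goals are proposed in
\cite{SYYSY03}. With $r=3$, the tool of Shen, De Schreye and Voets \cite{SDV09}
gave the right answer on every benchmark of the 2007 Termination Competition
that it finished in time. As they point out, undecidability rules out a choice of
$r$ that is always right. It does not rule out answers to the following
questions. Is a program with $r$ loop goals really \emph{likely} to be
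non-terminating? Is there a mathematical difference between two and three? Could
some quite different algorithm predict much better?

We answer these questions in a model where most of the program is arbitrary. The
program has $n$ modules, whose clauses, terms and signs of literals are chosen by
an adversary. Only the predicate symbols of the calls between modules are random,
and they are uniform and independent. We make two assumptions. First, the modules
are \emph{tame}: a single call of a module produces no loop goal by itself.
Second, the query is one that the program itself asks. Precisely, $g$ of the
modules begin by evaluating a ground negative subgoal, their \emph{guard}, and
the query is a guard chosen at random. Under these assumptions we prove the
following.
\begin{enumerate}
\item With $r=\lceil\log n\rceil+2$, the prediction is wrong with probability
$O(n^{2/3}\log^3 n/g)$. With $r=3$ it is wrong with probability
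$O(n^{4/5}\log^2 n/g)$. The constants are absolute; they do not depend on the
size or contents of the modules (Theorem~\ref{upper}).
\item With $r=2$ the error need not tend to zero, even when $g/n$ is a positive
constant. If that constant is small, the error can be close to $1$
(Theorem~\ref{two}).
\item For every algorithm there are modules on which its error is
$\Omega(\min(1,n^{2/3}/g))$, and at least $1/2-o(1)$ if $g=o(n^{2/3})$
(Theorem~\ref{lower}).
\end{enumerate}
Thus in this model termination passes from unpredictable to almost always
decidable at about $n^{2/3}$ guards, and loop goals reach this threshold up to a
logarithmic factor. As a corollary, three loop goals give the right answer with
probability tending to $1$ for every fixed concrete query, when the procedures of
a randomly linked program are drawn independently from any fixed distribution
with full support.

The difference between two and three has a simple source. The first coincidence
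among the links that an evaluation follows can put the same predicate twice on an
ancestor list, and this may well be harmless. Three occurrences need either a
cycle with no guard evaluation on it, or two coincidences close together. We show
that the evaluation usually ends, or falls into a genuine loop, before either
happens. The difficulty is that the modules can compute, backtrack, and steer the
search according to everything they have seen.

Section~2 defines the model. Section~3 describes a typical evaluation; it needs
no assumption on recursion inside the modules. Section~4 derives the results on
prediction. Section~5 discusses related work, and Section~6 concludes.

\subsection{Preliminaries}

We follow the terminology of \cite{Ld87,SYYSY03}. We write $[n]$ for
$\{1,\dots,n\}$. Logarithms are natural, and the constants in $O(\cdot)$ are
absolute. The predicate $\fail$ has no clauses.

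Goals are solved as in Prolog: the search is depth-first, the left-most subgoal
is selected, and clauses are tried in textual order. A ground negative subgoal
$\neg A$ is solved in a subsidiary tree for $A$, which is abandoned at its first
success leaf. A non-ground negative subgoal gives a flounder leaf. The main tree
and its subsidiary trees together form the \emph{generalized SLDNF-tree}. The
\emph{evaluation} of a goal is the sequence of nodes that the search visits. The
program terminates for the goal if and only if the evaluation is finite. We speak
of selected subgoals only at visited nodes.

When a subgoal $A$ is resolved with a clause, $A$ and its ancestors become the
\emph{ancestors} of the literals in the clause body. The root of the subsidiary
tree for $\neg A$ inherits the ancestors of $\neg A$. The \emph{symbol string} of
an atom lists its symbols from left to right, with all variables replaced by one
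special symbol.

\begin{definition}
An \emph{$r$-chain} (of loop goals) is a sequence $A_1,\dots,A_r$ of selected
atoms with the same predicate symbol such that, for each $i<r$, $A_i$ is an
ancestor of $A_{i+1}$ and the symbol string of $A_i$ is a subsequence of that of
$A_{i+1}$.
\end{definition}

The first member is counted, so $r$ is the repetition number of \cite{SDV09}. The
following consequence of Higman's Lemma \cite{Hig52} is the basis of the dynamic
approach.

\begin{theorem}[\cite{SYYSY03}]\label{shen}
Every infinite generalized SLDNF-derivation contains an infinite chain of loop
goals.
\end{theorem}

\begin{definition}
The \emph{test} $T_r$ runs the evaluation. If an $r$-chain is completed, it
\emph{raises an alarm} and answers ``non-terminating''. If the evaluation ends
first, it answers ``terminating''.
\end{definition}

The visited nodes form a finitely branching tree. By K\"onig's Lemma and
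Theorem~\ref{shen}, $T_r$ always halts. Its only possible error is a \emph{false
alarm}, that is, an alarm in a finite evaluation.

\section{Randomly Linked Programs}

We separate the text of a program from the way its pieces call one another. Fix
an arity $d$.

\begin{definition}[Skeleton]\label{skel}
A \emph{skeleton} with $n\ge2$ modules is a finite list of clauses in which some
body literals, with $d$ arguments, have a blank $\diamond$ in place of a
predicate symbol. Each occurrence of $\diamond$ is a \emph{port}. The clauses are
divided into \emph{main parts} $\MM_1,\dots,\MM_n$ and \emph{guard parts}
$\GG_1,\dots,\GG_n$, any of which may be empty. \emph{Module} $v$ consists of
$\MM_v$ and $\GG_v$. We require the following.
\begin{enumerate}
\item Each predicate symbol other than $\fail$ belongs to one part. Except as
allowed in (3), it occurs only in that part.
\item A $d$-ary symbol $p_v$ belongs to $\MM_v$ and occurs only in heads. A
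$0$-ary symbol $a_v$ belongs to $\GG_v$.
\item Either $\GG_v$ is empty and $a_v$ does not occur, or the first clause for
$p_v$ has the form
\[
p_v(X_1,\dots,X_d)\leftarrow \neg a_v,L_1,\dots,L_m
\]
with distinct variables $X_i$, and this is the only occurrence of $a_v$ outside
$\GG_v$. In the second case module $v$ is \emph{guarded}, and this literal
$\neg a_v$ is its \emph{guard}.
\end{enumerate}
\end{definition}

\begin{definition}[Linking]
A \emph{linking} is a map $\tau$ from the ports to $[n]$. We call $\tau(w)$ the
\emph{target} of $w$. The program $P_\tau$ is obtained by writing $p_{\tau(w)}$
in each port $w$. We denote by $E_j$ the evaluation of $\neg a_j$ in $P_\tau$,
that is, the search of the subsidiary tree for $a_j$. In a \emph{random linking}
the targets are independent and uniform.
\end{definition}

Ordinary queries are covered by guards of a special form.

\begin{example}\label{exq}
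Let $\GG_j$ be the single clause $a_j\leftarrow\diamond(\vec t\,),\fail$, with
port $w$, where the terms $\vec t$ need not be ground. Then $E_j$ searches the
whole generalized SLDNF-tree of the query $p_{\tau(w)}(\vec t\,)$. So $E_j$ is
finite if and only if $P_\tau$ is terminating for that query in the sense of
\cite{SYYSY03}.
\end{example}

A port is \emph{used} when an atom that comes from it is selected. For a negative
literal this happens at the root of the subsidiary tree. Two facts follow
directly from the definitions.
\begin{enumerate}
\item[(F1)] The course of an evaluation up to its first use of a port $w$,
including the fact that $w$ is used at that point, does not depend on $\tau(w)$.
Hence, in a random linking, the target of a port at its first use is uniform and
independent of the past.
\item[(F2)] Each use of a port with target $v$ is immediately followed by a copy
of $E_v$. The course of this copy does not depend on the context.
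\end{enumerate}
For an unguarded $v$, $E_v$ uses no port, and in (F2) we regard its copy as
starting and ending at once.

A copy is \emph{open} from its start until its end, and the outermost evaluation
counts as a copy. Suppose that a port is used while copies of
$E_{j_1},\dots,E_{j_k}$ are open, listed from the outside in. We say that the use
has \emph{level} $k$ and is \emph{direct} for the innermost copy. It is a
\emph{re-entry} if its target is one of $j_1,\dots,j_k$. From (F2) we get a third
fact.
\begin{enumerate}
\item[(F3)] After a re-entry, the evaluation repeats an earlier finite stretch
forever. So it is infinite and uses no further new port. Before the first
re-entry, the open copies belong to distinct modules.
\end{enumerate}
A re-entry is therefore a finite proof of non-termination. It is not the only
cause of non-termination: an evaluation can also run around a cycle of main
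parts, carrying terms that change at every step.

\begin{example}\label{exmap}
Let every module have a guard of the form in Example~\ref{exq}. The targets of
these $n$ ports form a random mapping of $[n]$, and $E_j$ follows the orbit of
$j$ until a re-entry occurs. The expected number of ports used is asymptotic to
$\sqrt{\pi n/2}$ \cite{FO90}.
\end{example}

It remains to state our assumption on the modules. List the ancestors of a
selected atom in order, followed by the atom itself. Cut this list before each
atom that comes from a port or from a guard. We call the pieces
\emph{activations}. Apart from $\fail$, the predicate symbols in one activation
belong to one part. The activations of guard parts correspond exactly to the open
copies.

\begin{definition}
A skeleton is \emph{tame} if, for every linking and every $j$, no activation in
$E_j$ contains a $2$-chain.
\end{definition}

A skeleton is tame if no part is recursive by itself. It is also tame if, within
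an activation, each recursive call is smaller than the earlier calls of the same
predicate. Tameness places no restriction on recursion through ports. Some
assumption of this kind is unavoidable, since otherwise every guard part could
contain an arbitrary program with no ports at all.

\section{Characterizing a Typical Evaluation}

In this section the skeleton is arbitrary and the linking is random. We show that
almost every evaluation sees only a small and sparse portion of the program.

\begin{definition}
The \emph{link graph} of an evaluation, or of an initial segment of one, has an
arc for each port $w$ that has been used. The arc leads from the part containing
$w$ to $\MM_{\tau(w)}$. The vertices are all guard parts and those main parts
that have been entered. The graph is \emph{$r$-simple} if, as an undirected
multigraph, it is a forest in which every tree contains fewer than $r$ guard
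parts.
\end{definition}

For $r\ge3$ put
\[
\beta_r=\frac{r-2}{3r-4},\qquad S_r=\lfloor n^{(1+\beta_r)/2}\rfloor .
\]
So $\beta_3=1/5$, and $\beta_r$ increases to $1/3$. We call an evaluation
\emph{$r$-regular} if it uses at most $S_r$ distinct ports and its link graph is
$r$-simple. It may be finite or infinite. Our principal theorem is the following.

\begin{theorem}\label{main}
For every skeleton with $n$ modules and every $r\ge3$, the expected number of
$j\in[n]$ for which $E_j$ is not $r$-regular is $O(r\,n^{1-\beta_r}\log^2 n)$.
\end{theorem}

We need three lemmas. Throughout this section $I$ is uniform on all of $[n]$ and
independent of $\tau$. The first lemma says that, however the modules branch, an
evaluation meets on average at most one new port on each level.

\begin{lemma}\label{level}
Let $Z_k$ be the number of ports whose first use in $E_I$ has level $k$. Then
$\Ex Z_k\le e^{-k(k-1)/2n}$.
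\end{lemma}

\begin{proof}
Let $N$ be the set of $j$ for which $E_j$ is infinite, and let $U$ be the set of
ports with target in $N$. By (F2), a finite evaluation uses no port of $U$. For
$j\in N$, let $\rho(j)$ be the first port of $U$ used by $E_j$, if there is one,
and put $\nu(j)=\tau(\rho(j))$. Then $\nu$ is a partial map from $N$ to $N$. Let
$Y_k$ be the number of points that lie on cycles of $\nu$ of length $k$.

We first show that $\Ex Z_k\le\Ex Y_k$. Let $F_{j,w}$ be the event that $E_j$
uses $w$ and that its first use has level $k$. By (F1) this event is independent
of $\tau(w)$, so
\[
\Ex Z_k=\frac1n\sum_{j,w}\Pr(F_{j,w})
=\sum_{j,w}\Pr\bigl(F_{j,w}\text{ and }\tau(w)=j\bigr).
\]
Suppose that $F_{j,w}$ holds and $\tau(w)=j$. Let $j=j_1,\dots,j_k$ be the
modules of the copies that are open at the first use of $w$. They are distinct by
(F3). This use is a re-entry, so none of these copies ends, and all $j_i$ lie in
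$N$. For $i<k$ let $w_i$ be the port whose use opened the copy for $j_{i+1}$, and
let $w_k=w$. Every earlier use of a port inside the copy for $j_i$ opened a copy
that has ended, so that port is not in $U$. Hence $\rho(j_i)=w_i$, and
$j_1,\dots,j_k$ is a cycle of $\nu$. Moreover $w=\rho(\nu^{k-1}(j))$ is
determined by $j$ and $\tau$. So the last sum is at most $\Ex Y_k$.

To bound $\Ex Y_k$, let $\tau'$ be any linking that agrees with $\tau$ outside
$U$ and maps $U$ into $N$. For $j\notin N$, the evaluation $E_j$ is the same under
both linkings. Suppose that some $j\in N$ has a finite evaluation under $\tau'$,
and choose a shortest one. It uses a port of $U$, since otherwise it would be the
same as under $\tau$. By (F2) it then contains a shorter evaluation of a member of
$N$, a contradiction. So $\tau'$ has the same sets $N$ and $U$ as $\tau$, and by
(F1) it has the same map $\rho$.

The linkings therefore fall into classes on which $N$, $U$ and $\rho$ are
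constant, while the targets of the ports in $U$ are independent and uniform on
$N$. Fix a class and let $m=|N|$. If $m<k$ then $Y_k=0$. Otherwise, a given
sequence of $k$ distinct members of $N$ can be a cycle of $\nu$ only if its
$\rho$-values are defined and distinct, and then it is one with probability
$m^{-k}$. So the mean of $Y_k$ on the class is at most
$\prod_{i<k}(1-i/m)\le e^{-k(k-1)/2n}$.
\end{proof}

\begin{lemma}\label{size}
Let $s$ be the number of distinct ports used by $E_I$. Then
$\Ex s\le1+\sqrt{\pi n/2}$, and $\Pr(s>t)=O(n\log n/t^2)$ for every integer $t$
with $1\le t\le n$. Consequently $\Ex[\min(s,n)^2]=O(n\log^2n)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{level}, $\Ex s\le\sum_{i\ge0}e^{-i^2/2n}\le1+\sqrt{\pi n/2}$.

For the tail bound we may assume $t\ge2$. Put $D=\lceil(3n/t)\log n\rceil$. The
number of ports first used at levels at most $D$ has mean at most $D$, so it
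exceeds $t/2$ with probability at most $2D/t$. By (F1) and (F3), a first use at a
level above $D$ is a re-entry with conditional probability at least $D/n$, and no
new port is used after a re-entry. So more than $t/2$ such first uses occur with
probability at most $e^{-\lfloor t/2\rfloor D/n}\le1/n$. Both bounds are
$O(n\log n/t^2)$. Finally,
$\Ex[\min(s,n)^2]=\sum_{t=0}^{n-1}(2t+1)\Pr(s>t)=O(n\log^2n)$.
\end{proof}

By Example~\ref{exmap}, the bound on $\Ex s$ is asymptotically exact.

Terms can be passed from module to module only until a guard intervenes. The
third lemma limits how far they travel. The \emph{width} of $E_v$ is the number
of ports whose first use in $E_v$ has level $1$. Let $W$ be the largest width of
an evaluation of which a copy is opened in $E_I$, including $E_I$ itself.

\begin{lemma}\label{width}
For every integer $K\ge1$, $\Pr(W>K)\le(2\log n)/K+1/n$. Consequently
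$\Ex\min(W,n)=O(\log^2n)$.
\end{lemma}

\begin{proof}
A \emph{step} of a copy is a direct use of a port that has not been used before
inside that copy. An \emph{overflow} occurs when some copy makes its $(K+1)$st
step. Call $u$ \emph{good} if $E_u$ is finite and contains no overflow, and let
$B$ be the set of modules that are not good. By (F2), an evaluation that uses a
port with target in $B$ belongs to a member of $B$.

Put $h=(2n/K)\log n$. We may assume $h<n$. If $W>K$, then $E_I$ contains an
overflow, so $I\in B$. Since $I$ is independent of $\tau$,
\[
\Pr(I\in B\text{ and }|B|<h)\le h/n .
\]
For $v\in[n]$ and $1\le t\le K+1$, let $F_{v,t}$ be the event that the outermost
copy in $E_v$ makes a $t$th step, with no overflow before it. If $W>K$, then
$F_{v,K+1}$ holds for the module $v$ whose copy causes the first overflow in
$E_I$. Fix $v$ and put $q_t=\Pr(F_{v,t}\text{ and }|B|\ge h)$. We claim that
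\begin{equation}\label{decay}
q_{t+1}\le(1-h/n)\,q_t\qquad(1\le t\le K).
\end{equation}
This gives $q_{K+1}\le e^{-hK/n}=n^{-2}$, and summing over $v$ proves the first
assertion. The second follows by summing over $K$.

To prove (\ref{decay}), fix a port $w$ and the targets of all other ports in such
a way that $F_{v,t}$ holds and the $t$th step uses $w$. By (F1) this does not
involve $\tau(w)$. Let $B^w$ be the set of $u$ such that $u$ is not good or $E_u$
uses $w$. Its complement consists of the $u$ whose evaluation ends with no
overflow and no use of $w$. So $B^w$ does not depend on $\tau(w)$, and
$B\subseteq B^w$. If $|B^w|<h$, no value of $\tau(w)$ contributes to $q_t$ or
$q_{t+1}$.

Let $|B^w|\ge h$, and suppose that $x=\tau(w)$ lies in $B^w$. If $E_x$ uses $w$,
it contains a copy of itself and is infinite. So $x\in B$ in either case. It
follows that every $u$ whose evaluation uses $w$ lies in $B$, whence $B=B^w$ and
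$|B|\ge h$. It also follows that $F_{v,t+1}$ fails, because the $t$th step opens a
copy of $E_x$, which overflows or never ends. Thus at least $h$ values of
$\tau(w)$ contribute to $q_t$ but not to $q_{t+1}$. If $b$ values contribute to
$q_{t+1}$, then $b\le n-h$, and at least $b+h$ contribute to $q_t$. Since
$b/(b+h)\le1-h/n$, summing over $w$ and the other targets gives (\ref{decay}).
\end{proof}

We can now prove the principal theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
Put $y=n^{-\beta_r}$, $S=S_r=\lfloor\sqrt{n/y}\rfloor$ and
$K=\lfloor1/(4ry)\rfloor$. We must show that $E_I$ fails to be $r$-regular with
probability $O(ry\log^2n)$. This is trivial if $K=0$. Otherwise $K\ge1/(8ry)$,
and Lemmas~\ref{size} and~\ref{width} give
\[
\Pr(s>S\text{ or }W>K)=O(ry\log n).
\]

List the ports in order of first use in $E_I$ as $w_1,w_2,\dots$, and put
$X_t=\tau(w_t)$. The \emph{owner} $o(t)$ is the module of the copy for which the
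first use of $w_t$ is direct. A module $v$ owns at most as many indices as the
width of $E_v$, so no module owns more than $W$. Let $\sigma$ be the largest
$t\le\min(s,S)$ such that no module owns more than $K$ of the indices
$1,\dots,t$. The event $t\le\sigma$ and the owner $o(t)$ are determined by
$I,X_1,\dots,X_{t-1}$. If $s\le S$ and $W\le K$, then $\sigma=s$. So it suffices
to bound the probability that $\Gamma_\sigma$ is not $r$-simple, where $\Gamma_t$
is the link graph formed by $w_1,\dots,w_t$.

When $w_t$ is first used, the ancestor list gives a walk in $\Gamma_{t-1}$ from
$\GG_{o(t)}$ to the part containing $w_t$. So the new arc starts in the component
of $\GG_{o(t)}$, and from then on $\MM_{X_t}$ lies in that component. Consider the
first $t\le\sigma$ for which $\Gamma_t$ is not $r$-simple. There are two cases.

\emph{Case 1: the arc $w_t$ closes a cycle.} Then $\MM_{X_t}$ was already in the
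tree of $\GG_{o(t)}$. Let $W_t$ be the largest number of indices up to $t$ with a
common owner. As long as $\Gamma_{t-1}$ is $r$-simple, each of its trees has
fewer than $r$ guard parts and hence at most $rW_t$ main parts. By (F1) and
Lemma~\ref{width}, this case has probability at most
\[
\Ex\sum_{t\le\sigma}\frac{rW_t}{n}\le\frac{rS}{n}\,\Ex\min(W,n)=O(ry\log^2n),
\]
because $S/n\le n^{-1/3}\le y$.

\emph{Case 2: the arc $w_t$ joins two trees that together have at least $r$ guard
parts.} Call a pair $(u',u)$ with $u'<u\le\sigma$ and $X_{u'}=X_u$ a
\emph{collision}. Whenever an arc $w_u$ with $u\le t$ joins two trees, choose a
collision $(u',u)$ and draw an edge between $o(u')$ and $o(u)$. These edges form a
forest on $[n]$ whose components correspond to the trees of $\Gamma_t$. It
contains a subtree with exactly $r$ vertices. So there are collisions
$(u_i',u_i)$, for $1\le i<r$, with $u_1<\dots<u_{r-1}$ and $o(u'_i)\ne o(u_i)$,
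such that the sequence
\[
o(u'_1),\,o(u_1),\,\dots,\,o(u'_{r-1}),\,o(u_{r-1})
\]
takes exactly $r$ values. We bound the expected number of such systems of
collisions.

Call a position in this sequence \emph{new} if its value has not occurred at an
earlier position, and \emph{old} otherwise. The first two positions are new. Of
the other $2r-4$ positions, $r-2$ are new and $r-2$ are old. So the number of
possible patterns of equalities in the sequence is at most
$\binom{2r-4}{r-2}r^{r-2}\le(4r)^{r-2}$.

Fix a pattern, the first $i-1$ collisions, and the evaluation up to the choice of
$X_{u_{i-1}}$. Call a pair $(u',u)$ \emph{admissible} if $u'<u$,
$u_{i-1}<u\le\sigma$, and its owners fit the pattern as the $i$th pair.
Admissibility is decided before $X_u$ is drawn, so an admissible pair is a
collision with conditional probability $1/n$. A new position can be filled by at
most $S$ indices. At an old position the owner is fixed by the earlier
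collisions, so at most $K$ indices can fill it. The expected number of choices
for the $i$th collision is therefore at most $1/n$ times a factor $S$ or $K$ for
each of its two positions. We apply this for $i=r-1,\dots,2$ in turn. The expected
number of choices for the first collision is at most $\Ex[\sigma^2]/n$, which is
$O(\log^2n)$ by Lemma~\ref{size}. Hence Case~2 has probability
\[
O(\log^2n)\Bigl(\frac{4rKS}{n}\Bigr)^{r-2}
\le O(\log^2n)\bigl(n^{-1/2}y^{-3/2}\bigr)^{r-2}=O(y\log^2n),
\]
where the last step uses $(r-2)(3\beta_r-1)/2=-\beta_r$.
\end{proof}

\section{Predicting Termination of Randomly Linked Programs}

\begin{definition}
Consider a skeleton with $g\ge1$ guarded modules. Let $\tau$ be a random linking,
and let $J$ be an independent, uniformly chosen guarded module. A
\emph{predictor} is an algorithm that, given the skeleton, $\tau$ and $J$, always
halts and answers whether $E_J$ is finite. Its \emph{error} on the skeleton is the
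probability that the answer is wrong.
\end{definition}

There is no limit on the running time of a predictor. Each test $T_r$ is a
predictor.

\subsection{Three Loop Goals}

The next lemma connects loop goals with the link graph. It is the only place where
tameness is used.

\begin{lemma}\label{cert}
Let the skeleton be tame and $r\ge2$. If an $r$-chain is completed in $E_j$ at a
moment by which no re-entry has occurred, then the link graph is not $r$-simple.
\end{lemma}

\begin{proof}
Consider the ancestor list of the last member of the chain. By tameness, the
members lie in $r$ different activations of one part. By (F3), no guard part has
two activations in the list. So the part is some $\MM_v$. Cut the sequence of
activations before each activation of a guard part. The pieces are directed walks
in the link graph, and they start at distinct guard parts. If one of the walks
visits $\MM_v$ twice, the graph has a cycle. Otherwise $r$ different walks visit
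$\MM_v$, and its component contains $r$ guard parts.
\end{proof}

\begin{theorem}\label{upper}
For every $r\ge3$ and every tame skeleton with $n$ modules, $g\ge1$ of them
guarded, the error of $T_r$ is $O(r\,n^{1-\beta_r}\log^2n/g)$. In particular, it
is
\[
O\Bigl(\frac{n^{4/5}\log^2n}{g}\Bigr)\ \text{ for } r=3,\qquad
O\Bigl(\frac{n^{2/3}\log^3n}{g}\Bigr)\ \text{ for } r=\lceil\log n\rceil+2 .
\]
The same bounds hold for the probability that $T_r$ raises an alarm when no
re-entry has yet occurred.
\end{theorem}

\begin{proof}
A finite evaluation has no re-entry, so it suffices to prove the last assertion.
By Lemma~\ref{cert}, such an alarm implies that $E_J$ is not $r$-regular. The
general bound is therefore that of Theorem~\ref{main} divided by $g$. Finally,
$1-\beta_r=2/3+2/(9r-12)$, and $n^{2/(9r-12)}\le e^{2/9}$ when
$r=\lceil\log n\rceil+2$.
\end{proof}

The last assertion turns the prediction into a proof. Let the test answer
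``unknown'' at an alarm with no re-entry. The resulting algorithm always halts
and is never wrong, and Theorem~\ref{upper} bounds the probability of
``unknown''.

We next apply the theorem to fully random programs and ordinary queries. Fix a
countable set of function symbols. A \emph{procedure scheme} is a finite list of
clauses for one $d$-ary predicate $p$, in which every body literal is either
$\fail$ or has a blank predicate symbol. Given a probability distribution $\mu$
on schemes, let $P_{n,\mu}$ be obtained by drawing the definitions of
$p_1,\dots,p_n$ independently from $\mu$ and linking them at random.

\begin{corollary}\label{iid}
Let $\vec t$ be a tuple of $d$ terms, and $\vec X$ a tuple of distinct variables
not in $\vec t$. Suppose that, with probability $\varepsilon>0$ under $\mu$, the
first clause of a scheme is $p(\vec X)\leftarrow\diamond(\vec t\,),\fail$. Then
$T_3$ gives the wrong answer for $P_{n,\mu}$ and the query $p_1(\vec t\,)$ with
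probability $O(\varepsilon^{-1}n^{-1/5}\log^2n)$. In particular, if $\mu$ is fixed
and gives every scheme positive probability, then this probability tends to $0$
for every fixed $\vec t$.
\end{corollary}

\begin{proof}
We may assume $\varepsilon n^{1/5}\ge8$. By symmetry we may replace the query by
$p_V(\vec t\,)$, where $V$ is uniform and independent of the program. Let $g$ be
the number of definitions that begin with the given clause. By Chebyshev's
inequality, $g\ge\varepsilon n/2$ except with probability at most
$4/(\varepsilon n)$. Fix schemes with this property. Then $g\ge2(S_3+1)$.

Replace each of these $g$ first clauses by $p_v(\vec X)\leftarrow\neg a_v,\fail$,
and add the guard part $a_v\leftarrow\diamond(\vec t\,),\fail$. In both versions
the tree of the call is searched completely, yields no success, and passes on any
floundering. So the replacement affects neither termination nor the selected
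atoms $p_v(\dots)$ and their ancestor relation. The resulting skeleton is tame.
Represent the query by one more guard part of the same form, whose port $w_0$ has
target $V$, and call its evaluation $E_0$. The proof of Lemma~\ref{cert} applies
to $E_0$, so a wrong answer implies that $E_0$ is not $3$-regular.

If $E_0$ is not $3$-regular, an initial segment that uses at most $S_3+1$ ports
shows this. With conditional probability at least $1/2$, the port of $\GG_J$ is
not among them. In that case, exchanging the targets of this port and $w_0$ makes
$E_J$ begin with the same segment, so that $E_J$ is not $3$-regular. For each
value of $J$ the exchange preserves probabilities. Hence
\[
\Pr(E_0\text{ is not $3$-regular})\le2\Pr(E_J\text{ is not $3$-regular})
=O(n^{4/5}\log^2n/g)
\]
by Theorem~\ref{main}.
\end{proof}

\subsection{Two Loop Goals}

Both of our lower bounds use the following skeleton, in which $d=2$ and
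$\bar\jmath$ denotes the numeral $f^j(0)$.

\begin{example}\label{walk}
Let $c_0$ be a ground term. The modules $j=1,\dots,g$ are guarded:
\[
p_j(X,C)\leftarrow\neg a_j,\fail.\qquad\qquad
a_j\leftarrow\diamond(\bar\jmath,c_0).
\]
Every other module $v$ is \emph{ordinary}:
\begin{align*}
p_v(X,C)&\leftarrow \mathit{step}_v(C,C'),\ \mathit{go}_v(X,C').\\
\mathit{go}_v(\bar\jmath,C)&\leftarrow\diamond(\bar\jmath,C).\qquad(j=1,\dots,g)
\end{align*}
The predicates $\mathit{step}_v$ are all defined by the same facts, which describe
a deterministic transition relation on ground terms. No part is recursive by
itself, so the skeleton is tame.

The \emph{walk} of $j$ starts with the target of the port in $\GG_j$. From each
ordinary module it moves to the target of that module's $j$th port, and it stops
at the first module that is not ordinary. Different walks depend on disjoint sets
of ports, so they are independent. The evaluation $E_j$ follows the walk of $j$,
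starting from $c_0$ and making one transition at each ordinary module. If it
arrives at a guarded module $k$, it opens a copy of $E_k$. Each atom $p_v(\dots)$
that it selects is an ancestor of the next one, and none of them succeeds. As soon
as one of them fails, the whole evaluation ends.

We can \emph{pad} this skeleton by giving further modules the first clause
$p_v(X,C)\leftarrow\neg a_v,\fail$ with an empty guard part. This raises the
number of guarded modules. The padded modules keep their roles in the walks, and
the evaluations $E_1,\dots,E_g$ behave as before.
\end{example}

\begin{theorem}\label{two}
For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that, for all
large $n$, the error of $T_2$ is at least $c_\varepsilon$ on some tame skeleton
with $n$ modules, $\lceil\varepsilon n\rceil$ of them guarded. Moreover
$c_\varepsilon\to1$ as $\varepsilon\to0$.
\end{theorem}

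\begin{proof}
By padding, it suffices to treat $\varepsilon\le10^{-7}$. Put
$\lambda=\varepsilon^{-1/7}\ge10$ and
\[
g=\lceil\varepsilon n\rceil,\quad z=\lceil\sqrt n/\lambda^2\rceil,\quad
t_1=\lceil\lambda\sqrt n\rceil,\quad t_2=\lceil\lambda^3\sqrt n\rceil .
\]
Take Example~\ref{walk} with the single fact $\mathit{step}_v(c_0,c_0)$, and
replace $z$ ordinary modules by \emph{empty} modules, which have no clauses.

Let $X_0=J$, and let $X_1,X_2,\dots$ be independent and uniform on $[n]$. Let
$\ell_t$ be the last guarded module among $X_0,\dots,X_{t-1}$. By (F1) we may
suppose that $E_J$ selects the atoms $p_{X_t}(\overline{\ell_t},c_0)$ for
$t=1,2,\dots$ until an empty module is reached, a guarded module recurs, or an
ordinary module recurs within one walk. As $n\to\infty$, we have the following
bounds.
\begin{itemize}
\item An empty module occurs by time $2t_1$ with probability at most
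$2t_1z/n=2/\lambda+o(1)$.
\item No empty module occurs by time $t_2$ with probability at most
$e^{-t_2z/n}\le e^{-\lambda}$.
\item A guarded module recurs by time $t_2$ with probability at most
$t_2/n+t_2^2g/n^2=1/\lambda+o(1)$.
\item An ordinary module recurs by time $t_2$, with no guarded module in between,
with probability at most $(t_2/n)\sum_{i\ge0}(1-g/n)^i=o(1)$.
\end{itemize}
Outside these events, $E_J$ is finite and selects the first $2t_1$ of the atoms.

Call a time $t$ with $X_t$ unguarded \emph{low} if $t\le t_1$ and $\ell_t\le g/2$,
and \emph{high} if $t_1<t\le2t_1$ and $\ell_t>g/2$. Each $\ell_t$ is uniform on
$\{1,\dots,g\}$ and independent of $X_t$. So a time in the first block is low, and
a time in the second block is high, with probability $(1-\varepsilon)/2+o(1)$. At
distance $i$ these events have covariance at most $(1-\varepsilon)^{i-1}$, since a
guarded module between the two times makes the later event independent of the
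earlier one. By Chebyshev's inequality, with probability $1-o(1)$ there are at
least $t_1/3$ low times and at least $t_1/3$ high times.

Given the positions and values of the guarded $X_t$, the other $X_t$ are
independent and uniform on the $n-g$ unguarded modules. The expected number of
equal pairs among the values at low times is bounded as $n\to\infty$. So with
probability $1-o(1)$ there are at least $t_1/4$ distinct such values. The values
at high times miss all of them with probability at most
$e^{-t_1^2/12n}\le e^{-\lambda^2/12}$. If $X_{t'}=X_t$ with $t'$ low and $t$ high,
then $\ell_{t'}<\ell_t$, and the two atoms form a $2$-chain.

Hence $T_2$ raises a false alarm with probability at least
$1-3/\lambda-e^{-\lambda}-e^{-\lambda^2/12}-o(1)$. For large $n$ this exceeds
$c_\varepsilon=1-4/\lambda$.
\end{proof}

By Theorem~\ref{upper}, the error of $T_3$ on the same skeletons tends to $0$.

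\subsection{Arbitrary Predictors}

\begin{theorem}\label{lower}
There are absolute constants $C,c>0$ and $n_0$ with the following property. For
every predictor, every $n\ge n_0$ and every $g$ with $1\le g\le n$, each of the
following bounds holds on some tame skeleton with $n$ modules, $g$ of them
guarded:
\begin{enumerate}
\item the error is at least $\frac12-C(g^3/n^2+n^{-1/2})$;
\item the error is at least $c\min(1,n^{2/3}/g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1) we may assume $g\le n/4$, since otherwise the bound is negative for large
$n$. We use Example~\ref{walk}. Call a walk \emph{trapped} if it repeats an
ordinary module, so that it never reaches a guarded one. Let $q$ be the
probability of this. An untrapped walk ends at a uniformly distributed guarded
module. Starting from $J$, pass repeatedly from a guarded module to the end of its
walk. Call the pair $(\tau,J)$ \emph{trapped} if this process meets a trapped
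walk. If it does not, then for some $l\ge1$ it meets $l$ different untrapped
walks, the last of which ends at one of their $l$ guarded modules. Since the walks
are independent,
\begin{equation}\label{trap}
\Pr\bigl((\tau,J)\text{ is not trapped}\bigr)
\le\sum_{l\ge1}(1-q)^l\,\frac lg=\frac{1-q}{g\,q^2}.
\end{equation}

Suppose that $g\ge\sqrt n$, and put $T=\lfloor n/4g\rfloor$, so that
$n/8g\le T\le g$. For $t\le T$, the first $t$ modules of a walk are ordinary and
distinct with probability at least $1-2gT/n\ge1/2$. The next module then repeats
one of them with probability $t/n$. Hence $q\ge T^2/4n\ge n/(256g^2)$, and the
bound in (\ref{trap}) is $O(g^3/n^2)$.

Suppose that $g<\sqrt n$. Since $q$ does not increase with $g$, the case
$g=\lceil\sqrt n\rceil$ gives $q\ge2^{-10}$. An untrapped walk consists of
distinct modules followed by a guarded one, so
\[
1-q\le\frac gn\sum_{t\ge0}e^{-t(t-1)/2n}=O(g/\sqrt n).
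\]
The bound in (\ref{trap}) is then $O(n^{-1/2})$.

We now choose the facts for $\mathit{step}_v$. Let $\varphi_e$ be the partial
computable function with index $e$. From $e$ one can compute a deterministic
two-counter machine $R_e$, with an initial configuration $c_0$, that first makes
$n$ idle moves and that halts if and only if $\varphi_e(0)$ is defined
\cite{Min67}. Each instruction is expressed by one or two facts. For instance,
\[
\mathit{step}_v\bigl(\mathit{cf}(k,X,Y),\ \mathit{cf}(k',f(X),Y)\bigr)
\]
increments the first counter and passes from state $k$ to state $k'$. No fact
applies to a halting configuration. These facts contain no ports, so the set of
trapped pairs does not depend on $e$.

An untrapped walk has fewer than $n$ ordinary modules, so $R_e$ does not halt
along it. A trapped walk allows $R_e$ to make arbitrarily many moves. Therefore,
for a trapped pair, $E_J$ is finite if and only if $\varphi_e(0)$ is defined.

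By Kleene's Recursion Theorem \cite{Rog67}, there is an index $e$ for which the
computation of $\varphi_e(0)$ proceeds as follows. It builds the skeleton for
$R_e$ and runs the predictor on each of the finitely many trapped pairs. It halts
if at least half of the answers are ``non-terminating'', and diverges otherwise.
On this skeleton the predictor is wrong for at least half of the trapped pairs.
This proves (1).

For (2), choose $\gamma>0$ and $n_0$ such that the bound in (1) is at least $1/4$
whenever $g\le\gamma n^{2/3}$ and $n\ge n_0$, and such that
$\gamma n_0^{2/3}\ge1$. Put $g_0=\min(g,\lfloor\gamma n^{2/3}\rfloor)$. Repeat the
argument with the skeleton for $g_0$ guarded modules, padded to $g$ guarded
modules before the Recursion Theorem is applied, and counting only pairs with
$J\le g_0$. The error is at least $g_0/4g$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together give the threshold.

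\begin{theorem}\label{threshold}
For large $n$ and $1\le g\le n$, the least possible worst-case error of a
predictor, over the tame skeletons with $n$ modules of which $g$ are guarded, lies
between
\[
\Omega\bigl(\min(1,n^{2/3}/g)\bigr)\qquad\text{and}\qquad
O\bigl(\min(1,n^{2/3}\log^3n/g)\bigr).
\]
The upper bound is attained by $T_r$ with $r=\lceil\log n\rceil+2$.
\end{theorem}

\section{Related Work}

Loop goals, generalized SLDNF-trees and the idea of predicting from a short chain
are due to Shen et al.\ \cite{SYYSY03}. Shen, De Schreye and Voets \cite{SDV09}
extended the method to moded queries and evaluated it experimentally. Their
LP-check also requires the same clause to be applied at all members of the chain.
For concrete queries it therefore reports a loop only if $T_r$ does, and our
bounds on false alarms apply to it. We know of no earlier bound on the probability
that such a prediction is wrong.

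Bol, Apt and Klop \cite{BAK91} developed the worst-case theory of loop checks,
including the conflict between soundness and completeness. Detecting a re-entry is
a simple sound check of the kind they studied, while $T_r$ is a complete one.
Theorem~\ref{upper} says that the two almost always agree on tame skeletons with
enough guards.

The closest result on deciding termination for most programs is that of Hamkins
and Miasnikov \cite{HM06}. They decide the halting problem for almost all Turing
machines with a one-way tape, because almost every such machine moves off the tape
before repeating a state. In our model the likely answer depends on the skeleton.
As Theorem~\ref{two} shows, an evaluation may also typically return to a predicate
before its fate is settled. In the other direction, Bienvenu, Desfontaines and
Shen \cite{BDS16} survey and extend results showing that, for optimal encodings of
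programs, every algorithm errs on a positive fraction of the inputs.
Theorem~\ref{threshold} exhibits both kinds of behaviour in one model and locates
the boundary between them. Random logic programs have been studied for the
existence and number of answer sets of propositional programs \cite{WWM15}. Models
that combine adversarial and random choices are familiar from graph colouring
\cite{BS95}.

Lemmas~\ref{level} and~\ref{size} extend the classical estimate for the orbit of a
random mapping \cite{FO90} to recursive computations that branch and react to the
results of their calls. Closing a path into a cycle of a mapping, as in
Lemma~\ref{level}, is in the spirit of Joyal's proof of Cayley's formula
\cite{Joy81}. The bound of one port per level is analogous to the bound on the
spectral radius at the least fixed point of a recursive Markov chain \cite{EY09}.
There, every call makes fresh random choices. Here the choices are made once and
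may be reused, which is what makes undecidable instances possible.

\section{Conclusions and Future Work}

We have given a precise sense in which a program with a few loop goals is most
likely non-terminating. For tame, randomly linked modules and a query drawn from
their guards, loop goals predict termination as well as any algorithm in the worst
case, up to a logarithmic factor. At every constant density of guards, three is
the least repetition number whose worst-case error tends to zero.

Several questions remain. We reach the threshold $n^{2/3}$ only with a growing
repetition number. For $r=3$ our bound needs about $n^{4/5}$ guards, and we do not
know whether three loop goals already reach the threshold. Our results concern
concrete queries, and the moded queries of \cite{SDV09} would need a different
argument. Finally, the calls in hand-written programs are neither uniform nor
independent, so our theorems do not apply to them directly. It would be useful to
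know how much locality the linking can have before the prediction breaks down.

\end{document}
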